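# Soft Edges Hide Dimensions: Lower Bounds for Likelihood-Based Intrinsic Dimension Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

LIDL estimates the local intrinsic dimension at a data point from the way its log-likelihood changes under Gaussian noise. We ask how much can be gained by processing these log-likelihoods more cleverly when the noise level cannot go below $\delta$. We consider data in $\mathbb R^D$ with independent coordinates, each either zero or log-concave with standard deviation at least $\sigma$. On such data, plain LIDL with noise levels of order $\delta\le\sigma/2$ has error $O(D\delta/\sigma)$. We prove two lower bounds.

For finitely many noise levels in fixed ratios, and $1\ll\sigma/\delta\ll D$, no function of the exact log-likelihoods improves the worst-case error by more than a constant factor. Given the whole log-likelihood curve on $[\delta,\sigma]$ to precision $\varepsilon$, no method improves it by more than a power of $\log(D/\varepsilon)$, provided that $D\delta/\sigma$ exceeds this power. Both bounds come from pairs of distributions on boxes whose dimensions differ and whose likelihood curves can be coupled to agree.

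## 1. Introduction

This paper studies how much the likelihood curve of a data point reveals about its local intrinsic dimension (LID). Let $\rho_t$ be the density of a data distribution on $\mathbb R^D$ after adding $\mathcal N(0,t^2I)$ noise. The core estimate of Tempczyk et al. (2022) says that, for a regular density on a $d$-dimensional manifold,
$$\log\rho_t(x)=(d-D)\log t+O(1)\qquad (t\to0).$$
Their algorithm, LIDL, recovers $d$ from a regression slope. Its successor FLIPD (Kamkari et al., 2024) uses the derivative of the same curve.

In applications $t$ has a floor $\delta$, set by measurement noise, quantization or the density model. In high dimension this floor is costly. On a unit hypercube, LIDL with exact densities has a bias of order $D\delta$.

A natural remedy is to train more density models and replace the regression by extrapolation, or by a robust or learned rule. This works on the Gaussians and hypercubes that serve as LIDL's scalability benchmarks (Section 3). We show that it does not work uniformly, even among product distributions.

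The obstruction is a *soft edge*, a short ramp in the density next to the boundary of its support. A ramp of width $s$ changes the mean log-likelihood by a function of $t$. Combining these functions with weights $ds/s^2$ produces exactly a multiple of $\log t$, which is the signature of a missing dimension. We realize this combination approximately with few widths and small weights. We then show that the random fluctuations of the curve do not reveal the substitution either.

**Contributions.** Put $\lambda=D\delta/\sigma$, and consider the product distributions described in the abstract.

- LIDL has mean error $O(\lambda)$ when its noise levels are fixed multiples of $\delta$ and at most $\sigma$ (Proposition 2.1).
- If $m=\lfloor\lambda/\log^C(D/\varepsilon)\rfloor\ge1$, there are two such distributions whose dimensions differ by $m$ and whose likelihood curves at random data points can be coupled to be $\varepsilon$-close on all of $[\delta,\sigma]$ with probability $0.9$ (Theorem 2.6). This is our main result.
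- For exact likelihoods at finitely many levels in fixed ratios, the minimax error has order exactly $\lambda$, once $\lambda$ and $\sigma/\delta$ exceed a constant (Theorem 2.8).

The lower bounds concern methods that see only the likelihood curve of the query point. They do not apply to methods that use other information, such as PCA.

## 2. Method

### 2.1 The formal setting

Let $\mathcal P(D,\sigma)$ consist of the laws of
$$X=(X_1,\dots,X_d,0,\dots,0)\in\mathbb R^D,\qquad 1\le d\le D,$$
and their images under rigid motions, where the $X_i$ are independent and have log-concave densities with variance at least $\sigma^2$. The LID of such a law is $d$. The class contains all the scalability benchmarks of Tempczyk et al., for suitable $\sigma$.

The *likelihood curve* of a point $x$ is $t\mapsto\log\rho_t(x)$. For product data it is a sum over coordinates, and each zero coordinate contributes $-\log(\sqrt{2\pi}\,t)$. Given ratios $1=r_1<\dots<r_n$ with $n\ge2$, LIDL outputs
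$$\hat d=D+\sum_i a_i\log\rho_{r_i\delta}(X),\qquad \sum_i a_i=0,\quad\sum_i a_i\log r_i=1,\tag{1}$$
where the $a_i$ are the least-squares weights.

We write $\phi_t$ for the density of $\mathcal N(0,t^2)$, $\phi=\phi_1$, $\Phi$ for the distribution function of $\phi$, and $Z$ for a standard normal variable. Constants $c,C>0$ are universal and may change between lines. Constants $c_r,C_r$ depend on the ratios.

We use three classical facts, the last two from Rivlin (1990).

- *Taylor.* A function holomorphic and bounded by $A$ on a disc of radius $r$ is within $Ae^{-k}$ of its degree-$k$ Taylor polynomial on the concentric disc of radius $r/e$.
- *Markov.* A polynomial of degree $k$ on an interval $I$ satisfies $\|p'\|_\infty\le2k^2\|p\|_\infty/|I|$.
- *Chebyshev.* If $p$ has degree $k$ and $|p|\le1$ on $[-1,1]$, then $|p|\le|T_k|$ on the rest of the real line, where $T_k$ is the Chebyshev polynomial.

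### 2.2 The upper estimate

**Proposition 2.1.** *Let $X$ have a law in $\mathcal P(D,\sigma)$, with density $f$ on its support. For $t\le\sigma$,*
$$\mathbb E\left|\log\rho_t(X)-(d-D)\log(\sqrt{2\pi}\,t)-\log f(X)\right|\le Cdt/\sigma .$$
*Hence, if $r_n\delta\le\sigma$ and each log-likelihood is known to within $\varepsilon$, the estimate (1) satisfies $\mathbb E|\hat d-d|\le C_r(\lambda+\varepsilon)$.*

*Proof.* By additivity we may take $d=D=1$. Log-concavity gives $\|f\|_\infty\le1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5). Since $f$ is unimodal, $\|f(\cdot-u)-f\|_1\le2|u|/\sigma$, and therefore $\|\rho_t-f\|_1\le2t/\sigma$.

Let $I=\{f\ge\|f\|_\infty/e\}$. For $u\ge1$, the set $\{f\ge e^{-u}\|f\|_\infty\}$ has length at most $u|I|$. Thus $1\le2\|f\|_\infty|I|$, and $|I|\ge\sigma/2$.

If $x$ is at distance at least $t$ from the mode, then $f\ge f(x)$ on an interval of length $t$ adjacent to $x$. Otherwise $f\ge f(x)/e$ on an interval of length $t/2$ within distance $2t$ of $x$. In both cases $\rho_t(x)\ge cf(x)$. It follows that $f|\log(\rho_t/f)|\le C|\rho_t-f|$, and we integrate. $\square$

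### 2.3 Soft edges

For $s>0$, define the edge profile
$$w_s(y)=\tfrac12\big(1+\min(y/s,1)\big)\mathbf 1_{y\ge0},$$
and let $w_0=\mathbf 1_{y\ge0}$. For $b>0$ with $b\ge2s$, put $\ell=b+s/2$ and
$$f_{s,b}(x)=w_s\big(\min(x,\ell-x)\big)/b .$$
This is a probability density, concave on its support $[0,\ell]$, where it lies between $1/(2b)$ and $1/b$. Its variance is at least $b^2/12$, so it is an admissible coordinate when $b\ge4\sigma$. We call it *type $(s,b)$*. The distance $Y$ from such a coordinate to the nearer endpoint has density $2w_s/b$ on $[0,\ell/2]$.

For $y\ge0$ set
$$\gamma_s(y,t)=\log(w_s*\phi_t)(y),\qquad G_s(t)=\int_0^\infty w_s(y)\gamma_s(y,t)\,dy .$$
By scaling, $G_s(t)=t\,g(s/t)$, where $g(u)=G_u(1)$. Since $\frac14\le w_s*\phi_t\le1$ on $[0,\infty)$,
$$|\gamma_s(y,t)|\le2\Phi\big((s-y)/t\big).\tag{2}$$

Suppose $y',t'$ are complex, with $|y'-y|\le ct$ and $|t'-t|\le ct$. The kernel $\phi_{t'}(y'-\cdot)$ then has integral one, is dominated by $C\phi_{2t}(y-\cdot)$, and is within $1/8$ of $\phi_t(y-\cdot)$ in $L^1$. So $\gamma_s$ and $G_s$ extend holomorphically to these discs, with
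$$|\gamma_s(y',t')|\le C\Phi\big((s-y)/2t\big),\qquad |G_s(t')|\le C(s+t).\tag{3}$$

**Lemma 2.2.** *Let $h=\int_0^1w_1\log w_1<0$.*

1. *The function $g$ is holomorphic near $0$, and $g'(0)=0$.*
2. *We have $|g(u)-hu|\le C$ for all $u\ge0$. For each $k\ge1$ there is a polynomial $q$ of degree at most $k$ with $|g(u)-hu-q(1/u)|\le Ce^{-k}$ for $u\ge C\sqrt k$.*
3. *Let $a$ be a finite signed measure of total mass zero with compact support in $(0,\infty)$, and let $H(s)=\int G_s\,da$. Then*
$$\int_0^\infty\frac{H(s)-H(0)}{s^2}\,ds=-h\int\log t\,da(t).\tag{4}$$

*Proof.* (1) We have
$$(w_u*\phi)(y)=\Phi(y)-\frac u2\int_0^1(1-z)\phi(y-uz)\,dz,$$
$$g(u)=\int_0^\infty\gamma_u(y,1)\,dy-\frac u2\int_0^1(1-z)\gamma_u(uz,1)\,dz .$$
For small complex $u$, the correction to $\Phi(y)$ is $O(|u|e^{-y^2/4})$. So $g$ is holomorphic near $0$, and
$$g'(0)=-\frac14\int_0^\infty\frac{\phi}{\Phi}-\frac14\log\Phi(0)=0 .$$

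(2) Put $v=1/u$ and $\psi(x)=\mathbb E(x+Z)_+$. For $y\ge0$,
$$(w_u*\phi-w_u)(y)=\tfrac12\big[-\Phi(-y)+v\psi(-y)-v\psi(-|y-u|)\big].$$
Also $g(u)-hu=\int_0^\infty w_u\log\frac{w_u*\phi}{w_u}$. For $u\ge1$ the integrand is $O(e^{-y^2/2}+e^{-(y-u)^2/2})$. Together with (2) for $u\le1$, this proves the first claim.

Let $L=2\sqrt k$ and $u\ge2L$. Up to an error $O(e^{-k})$, the integral equals
$$\int_0^L\frac{1+vy}{2}\log\Big(1+\frac{v\psi(-y)-\Phi(-y)}{1+vy}\Big)dy+\int_{-L}^{L}\Big(1-\frac{vz_-}{2}\Big)\log\Big(1-\frac{v\psi(-|z|)}{2-vz_-}\Big)dz,$$
where $z_-=\max(-z,0)$. This expression is holomorphic and bounded by $C$ on $|v|\le c/L$. Take for $q$ its Taylor polynomial.

(3) By parts (1) and (2), as $T\to\infty$,
$$\int_0^T\frac{G_s(t)-G_0(t)}{s^2}\,ds=\int_0^{T/t}\frac{g(u)-g(0)}{u^2}\,du=h\log(T/t)+\mathrm{const}+O(t/T).$$
Integrate against $a$ and let $T\to\infty$. $\square$

### 2.4 The core lower estimate

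Three lemmas lead to the main theorem. The first imitates a missing dimension by a few soft edges. The second reduces a likelihood curve to finitely many statistics. The third shows that moderate shifts of these statistics are hard to detect.

In the first two lemmas, $\sigma\ge1$ and $k\ge\max(2,\log\sigma)$ is an integer. We set
$$L=2\sqrt k,\qquad S_0=C\sigma\sqrt k,\qquad S=k^2S_0,\qquad Y_*=S+L\sigma,$$
with $C\ge1$ taken from Lemma 2.2(2).

**Lemma 2.3.** *There are $J\le Ck^2$ widths $s_j\in[0,S]$, nonzero weights $\nu_j$ and a constant $\kappa$ such that $\sum_j|\nu_j|(1+s_j)\le Ck^4$ and*
$$\sup_{1\le t\le\sigma}\Big|\log t-\kappa-\sum_j\nu_jG_{s_j}(t)\Big|\le C\sigma k^4e^{-k}.$$

*Proof.* Let $a$ be a signed measure on $[1,\sigma]$ with total mass zero and total variation at most one. Define $H$ as in Lemma 2.2, and put $M=\sup_{s\le S}|H(s)|/(1+s)$. We bound the left side of (4) on three ranges.

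On $[0,c]$, Lemma 2.2(1) gives $H=p+O(s^2e^{-k})$, where $\deg p\le k$ and $p'(0)=0$. Markov's inequality, applied twice, gives $|p''|\le Ck^4(M+e^{-k})$. This range contributes at most $Ck^4(M+e^{-k})$.

The range $[c,S]$ contributes at most $CM\log(eS)\le CkM$.

For $s\ge S_0$, Lemma 2.2(2) gives $H(s)=Q(1/s)+O(\sigma e^{-k})$ with $\deg Q\le k$. The term $hs$ drops out because $a$ has mass zero. On $[1/S,1/S_0]$ we have $|Q|\le C(SM+\sigma e^{-k})$. By Chebyshev's inequality this bound extends to $[0,1/S]$, at the cost of the factor $T_k(1+2/(k^2-1))\le C$. So $[S,\infty)$ contributes at most $C(M+e^{-k})$.

Identity (4) now gives
$$\Big|\int\log t\,da\Big|\le C_1k^4(M+e^{-k}).\tag{5}$$
Consider the convex set of functions $\kappa+\sum\nu_jG_{s_j}$, where the sum is finite, $s_j\le S$, and $\sum|\nu_j|(1+s_j)\le C_1k^4$. Its support function at $a$ is $C_1k^4M$, and it is infinite at measures of nonzero mass. By Hahn–Banach and (5), the distance in $C[1,\sigma]$ from $\log t$ to this set is at most $C_1k^4e^{-k}$.

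It remains to reduce the number of terms. Cover $[1,\sigma]$ by $O(k)$ intervals of the form $[t,(1+c)t]$. By (3) and Taylor's bound, every $G_s$ is within $C(s+\sigma)e^{-k}$ of a function $\tilde G_s$ that is a polynomial of degree at most $k$ on each interval. These functions lie in a space of dimension $O(k^2)$. Carathéodory's theorem for cones lets us keep only $O(k^2)$ terms while preserving both $\sum\nu_j\tilde G_{s_j}$ and $\sum|\nu_j|(1+s_j)$. Passing to $\tilde G_s$ and back costs at most $C\sigma k^4e^{-k}$. $\square$

Let $\mathbf p=(p_1,\dots,p_k)$ be the orthonormal Legendre polynomials on $[0,1]$ of degrees $1,\dots,k$. For an interval $I$, let $\theta_I$ be the increasing affine map of $I$ onto $[0,1]$, extended by $0$ to the left and by $1$ to the right. Put
$$\mathbf e_I(y)=\mathbf p(\theta_I(y))-\mathbf p(1).$$
Then $|\mathbf e_I|\le Ck$. The function $\mathbf e_I$ is constant to the left of $I$ and zero to its right.

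**Lemma 2.4.** *For each $s\le S$, there is a partition of $[0,Y_*]$ into at most $Ck^2$ intervals $I$ satisfying*
$$|I|\ge c/k,\qquad \max I\le Ck(1+s)|I|,$$
*and there are functions $\mathbf c_I:[1,\sigma]\to\mathbb R^k$, such that for all $y\ge0$ and $t\in[1,\sigma]$,*
$$\gamma_s(y,t)=\sum_I\langle\mathbf c_I(t),\mathbf e_I(y)\rangle+O(k^2e^{-k}).$$

*Proof.* Let $\tau(y)=1+\operatorname{dist}(y,\{0,s\})$, and fix a small universal $\eta>0$. The measure $L\,dy/(\eta\tau(y))$ gives $[0,Y_*]$ mass between $1$ and $Ck^{3/2}$. Divide $[0,Y_*]$ into intervals of mass between $1$ and $2$. On each of them $\log\tau$ varies by at most $2\eta/L$. Hence
$$\tfrac12\eta\tau(y)/L\le|I|\le4\eta\tau(y)/L\qquad(y\in I).$$
Since $y\le(1+s)\tau(y)$, the stated bounds on $|I|$ follow.

Fix $I$ and $t$, and let $\tau_0=\tau(\min I)$. We claim that on $I$, the function $\gamma_s(\cdot,t)$ is within $Ce^{-k}$ of a polynomial of degree at most $k$. If $t\ge\tau_0/(4L)$, this follows from (3) and Taylor's bound, because $\eta$ is small.

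Otherwise $\tau_0>4Lt\ge8$, and $I$ is at distance at least $\tau_0/2\ge Lt$ from $\{0,s\}$. For $y\in I$, the profile $w_s$ is then affine on $[y-Lt,y+Lt]$, so $\gamma_s(y,t)=\log w_s(y)+O(e^{-k})$. The logarithm of this affine function is holomorphic and bounded on the disc of radius $\tau_0/2$ about $\min I$. Taylor's bound applies again.

Let $y_I$ be the point of $I$ nearest to $y$. Telescoping gives
$$\gamma_s(y,t)=\sum_I\big[\gamma_s(y_I,t)-\gamma_s(\max I,t)\big]+\gamma_s(\max(y,Y_*),t).$$
The last term is $O(e^{-k})$ by (2). By the claim, each bracket is within $Ce^{-k}$ of a linear function of $\mathbf e_I(y)$. $\square$

**Lemma 2.5.** *Let $B\ge1$ and $\omega(y)=y(1-y)$. Let $\mathbf q:[0,1]\to\mathbb R^K$ be $C^2$, with*
$$|\mathbf q'|,|\mathbf q''|\le B,\qquad\int_0^1\omega\,\mathbf q'\mathbf q'^{\top}\succeq B^{-1}I .$$
*If $U_1,\dots,U_N$ are independent and uniform on $[0,1]$, then $F=\sum_i\mathbf q(U_i)$ satisfies*
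$$d_{TV}(F,F+v)\le CB^6(1+|v|)/\sqrt N\qquad(v\in\mathbb R^K).$$

*Proof.* Let $\Gamma=\frac1N\sum_i(\omega\,\mathbf q'\mathbf q'^{\top})(U_i)$. In Hilbert–Schmidt norm, $\mathbb E\|\Gamma-\mathbb E\Gamma\|^2\le B^4/N$. Put
$$\chi=\chi_0\big(4B^2\|\Gamma-\mathbb E\Gamma\|^2\big),$$
where $\chi_0$ is a fixed smooth cutoff equal to $1$ on $[0,\frac14]$ and to $0$ on $[1,\infty)$. Then $\mathbb E(1-\chi)\le16B^6/N$, and $\Gamma\succeq I/(2B)$ wherever $\chi\ne0$.

Set $z=\chi\Gamma^{-1}v$, and define a vector field on $[0,1]^N$ by $\xi_i=\frac1N\omega(U_i)\langle\mathbf q'(U_i),z\rangle$. It satisfies $\sum_i\xi_i\partial_iF=\chi v$, and $\xi_i$ vanishes when $U_i\in\{0,1\}$. For smooth $\varphi$ with $|\varphi|\le1$, integration by parts gives
$$\big|\mathbb E[\chi\,\partial_v\varphi(F)]\big|\le\mathbb E|\operatorname{div}\xi|,$$
where
$$\operatorname{div}\xi=\Big\langle\frac1N\sum_i(\omega\mathbf q')'(U_i),z\Big\rangle+\frac1N\sum_i\omega(U_i)\langle\mathbf q'(U_i),\partial_iz\rangle .$$

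The vectors $(\omega\mathbf q')'(U_i)$ are independent, centered and bounded by $2B$, and $|z|\le2B|v|$. So the first term has mean absolute value at most $4B^2|v|/\sqrt N$. Since $\|\partial_i\Gamma\|\le CB^2/N$, we have $|\partial_iz|\le CB^4|v|/N$. So the second term is at most $CB^5|v|/N$.

Apply this to $\varphi(\cdot+\theta v)$ and integrate over $\theta\in[0,1]$. Removing the cutoff adds at most $2\mathbb E(1-\chi)$. $\square$

The Legendre vector $\mathbf p$ satisfies the hypotheses with $B=Ck^5$. This follows from Markov's inequality and the identity $\int_0^1\omega p_i'p_j'=j(j+1)\mathbf 1_{i=j}$.

**Theorem 2.6 (The core lower estimate).** *There is a universal $C$ with the following property. Let $D\ge2$, $0<\delta\le\sigma$ and $0<\varepsilon\le\frac12$, and suppose that*
$$m=\left\lfloor\frac{D\delta}{\sigma\log^C(D/\varepsilon)}\right\rfloor\ge1 .$$
*Then there are $\mu_0,\mu_1\in\mathcal P(D,\sigma)$, of dimensions $D-m$ and $D$, and a coupling of $X^0\sim\mu_0$ and $X^1\sim\mu_1$, such that with probability at least $0.9$,*
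$$\sup_{\delta\le t\le\sigma}\big|\log\rho^0_t(X^0)-\log\rho^1_t(X^1)\big|\le\varepsilon .$$
*Here $\rho_t^\iota$ is the perturbed density of $\mu_\iota$.*

*Proof.* Rescaling shifts both curves equally, so we take $\delta=1$. Let $k=\lceil C_0\log(D/\varepsilon)\rceil$. By choosing $C$ large after $C_0$, we may assume that $\lambda\ge mk^A$ for any prescribed universal $A$. In particular $k,\sigma\le D$.

Call an error *negligible* if it is at most $D^{O(1)}e^{-k}$, uniformly in $t\in[1,\sigma]$. For $C_0$ large, the negligible errors below add up to less than $\varepsilon$.

*One coordinate.* Put $b_0=4Y_*$, and consider type $(s,b)$ with $s\le S$ and $b\ge b_0$. The ramp at the farther endpoint is at distance at least $L\sigma$ from the coordinate. So the coordinate contributes
$$-\log b+\gamma_s(Y,t)+O(e^{-k})$$
to the likelihood curve. By (2), $\mathbb E\gamma_s(Y,t)=\frac2bG_s(t)+O(e^{-k})$.

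*The two distributions.* Take $s_j,\nu_j,\kappa$ from Lemma 2.3, and let $\mathcal J_0=\{j:\nu_j>0\}$ and $\mathcal J_1=\{j:\nu_j<0\}$. The law $\mu_\iota$ is the product of the following coordinates.

- *Common coordinates.* For every $j$, there are $N=\lfloor D/(2J+2)\rfloor$ coordinates of type $(s_j,b_0)$.
- *Extra coordinates.* For $j\in\mathcal J_\iota$, there are $N_j=\lceil m|\nu_j|b_0/2\rceil$ coordinates of type $(s_j,b_j)$. Here $b_j=2N_j/(m|\nu_j|)\ge b_0$.
- *Zero coordinates.* There are $m$ of these if $\iota=0$, and none if $\iota=1$.
- *Fillers.* The remaining coordinates are uniform on intervals of length at least $200DY_*$.

The extra and zero coordinates number at most $Ck^7m\sigma<D/2$, so both laws have fillers. Except with probability $0.01$, no filler is within $Y_*$ of an endpoint. Each filler then contributes minus the logarithm of its length, up to $O(e^{-k})$.

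*Matching the deterministic parts.* Apply Lemma 2.4 to each $s_j$. For each interval $I$ of its partition, let $F_{j,I}$ and $T_{j,I}$ be the sums of $\mathbf e_I(Y)$ over the common and the extra coordinates of width $s_j$, respectively. Set
$$F^\iota_{j,I}=F_{j,I}+\mathbf 1_{j\in\mathcal J_\iota}\,(T_{j,I}-\mathbb ET_{j,I}).$$
Recall that $2N_j/b_j=m|\nu_j|$. Up to a negligible error, and outside the exceptional event for the fillers,
$$\log\rho^\iota_t(X^\iota)=\kappa_\iota-\mathbf 1_{\iota=0}\,m\log t+m\sum_{j\in\mathcal J_\iota}|\nu_j|G_{s_j}(t)+\sum_{j,I}\langle\mathbf c_{j,I}(t),F^\iota_{j,I}\rangle .\tag{6}$$
The constant $\kappa_\iota$ depends only on the chosen lengths and on $m$.

By lengthening one filler in one of the two laws, we arrange that $\kappa_0-\kappa_1=m\kappa$. By Lemma 2.3, the deterministic parts of (6) for $\iota=0$ and $\iota=1$ then differ negligibly.

*Matching the random parts.* For a common coordinate, $Y$ has density at least $1/b_0$ on $[0,Y_*]$. We can therefore generate it as follows. For each $I$, with probability $|I|/b_0$ it receives the label $I$ and is uniform on $I$. With the remaining probability it is unlabelled and follows the leftover distribution.

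Condition on all labels and all unlabelled values. A point labelled $I'\ne I$ contributes a constant to $F_{j,I}$. The vectors $F_{j,I}$ are thus conditionally independent, and each is a translate of a sum of $N_{j,I}$ independent copies of $\mathbf p(U)$, with $U$ uniform on $[0,1]$. The count $N_{j,I}$ is binomial, with mean
$$\bar N_{j,I}=N|I|/b_0\ge c\lambda|I|/k^5 .$$
It is at least half its mean, except with probability $4/\bar N_{j,I}$.

The vectors $T_{j,I}$ are independent of the common coordinates. Since $\mathbf e_I$ vanishes to the right of $I$,
$$\mathbb E|T_{j,I}-\mathbb ET_{j,I}|^2\le Ck^2N_j\frac{\max I}{b_j}\le Ck^3m|\nu_j|(1+s_j)|I|\le Ck^7m|I| .$$

Apply Lemma 2.5 to each of the $O(k^4)$ pairs $(j,I)$, using $|I|\ge c/k$ and $m\ge1$. For each $\iota$ we obtain
$$d_{TV}\big((F^\iota_{j,I})_{j,I},\,(F_{j,I})_{j,I}\big)\le k^{O(1)}\sqrt{m/\lambda}\le0.01 .$$
The arrays $F^0$ and $F^1$ can therefore be coupled to coincide with probability at least $0.98$. Extend this to a coupling of $X^0$ and $X^1$. Excluding also the two exceptional events for the fillers, (6) gives the conclusion. $\square$

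Both laws have continuous densities, bounded above and below by positive constants, on open boxes. They satisfy the hypotheses of the original core estimate.

**Corollary 2.7.** *Under the hypotheses of Theorem 2.6, let $\Psi$ be any rule that maps curves on $[\delta,\sigma]$ to numbers. For one of $\mu_0,\mu_1$, the following event has (outer) probability at least $0.45$: some curve within $\varepsilon$ of the likelihood curve of $X$ makes $\Psi$ err by at least $m/2$.*

*Proof.* On the coupling event, the curve of $X^0$ is an admissible input for both points. The two dimensions differ by $m$, so the output is wrong by at least $m/2$ for one of them. $\square$

The rule may use any number of noise levels in $[\delta,\sigma]$, chosen adaptively. For $\sigma\ge2\delta$ and $\varepsilon=D^{-100}$, say, it still beats two-level LIDL by at most a power of $\log D$.

If $\sigma\ge2\delta$, the FLIPD curves are close as well. Each nonzero coordinate above satisfies $\frac18\le bf_{s,b}*\phi_t\le1$ on its support, and $\|(t\partial_t)^i\phi_t\|_1\le C$ for $i\le2$. Hence $|(t\partial_t)^2\log\rho_t^\iota|\le CD$ at the data points. A finite difference in $\log t$ with step $\frac12\sqrt{\varepsilon/D}$ shows that, on the coupling event, the two derivatives $t\partial_t\log\rho_t^\iota$ differ by at most $C\sqrt{D\varepsilon}$.

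### 2.5 Exact likelihoods

Some limit on precision is necessary in Theorem 2.6. The likelihood curve is analytic, so its exact values on an interval determine its behavior as $t\to0$, and hence $d$. With finitely many levels, we can allow exact values and remove the logarithmic loss.

**Theorem 2.8.** *Fix ratios $1=r_1<\dots<r_n$ with $n\ge2$. If $C_r\le\sigma/\delta\le D/C_r$, then*
$$c_r\frac{D\delta}{\sigma}\le\inf_\Psi\sup_{\mathcal P(D,\sigma)}\mathbb E\big|\Psi\big(\log\rho_{r_1\delta}(X),\dots,\log\rho_{r_n\delta}(X)\big)-d\big|\le C_r\frac{D\delta}{\sigma},$$
*where the infimum is over all measurable $\Psi:\mathbb R^n\to\mathbb R$. LIDL attains the upper bound.*

*Proof.* The upper bound is Proposition 2.1. For the lower bound, take $\delta=1$.

We first show that the vectors $\mathbf G_s=(G_s(r_i))_i$ span $\mathbb R^n$. Suppose $a$ is orthogonal to all of them. For $1<p<2$,
$$0=\int_0^\infty\langle a,\mathbf G_s-\mathbf G_0\rangle\,s^{-1-p}\,ds=\Big(\sum_ia_ir_i^{1-p}\Big)\int_0^\infty\frac{g(u)-g(0)}{u^{1+p}}\,du .$$
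By Lemma 2.2, the last integral converges and tends to $-\infty$ as $p\downarrow1$. So $\sum_ia_ir_i^{1-p}$ vanishes on an interval of $p$, which forces $a=0$. Choose $s_1,\dots,s_n$ such that the $\mathbf G_{s_j}$ form a basis.

For a coordinate $X_1$ of type $(s,b)$, let
$$V_{s,b}=\big(\log(bf_{s,b}*\phi_{r_i})(X_1)\big)_i .$$
For $s\in\{0,s_1,\dots,s_n\}$ and large $b$, we have $|V_{s,b}|\le C_re^{-c_rY^2}$. Thus $\mathbb E|V_{s,b}|+\mathbb E|V_{s,b}|^2\le C_r/b$. By dominated convergence, $\frac b2\mathbb EV_{s,b}\to\mathbf G_s$ as $b\to\infty$. Taking $b=4\sigma$, which is large by assumption, we can therefore write
$$(\log r_i)_i=\sum_j\nu_j\,\tfrac b2\,\mathbb EV_{s_j,b},\qquad|\nu_j|\le C_r .$$

Let $m=\lfloor\eta\lambda\rfloor$, where $\eta>0$ is small depending on the ratios. For $\lambda$ large, $m\ge1$. Build $\mu_0,\mu_1$ as in Theorem 2.6, with these choices:

- There are $\lfloor D/2\rfloor$ common coordinates, all of type $(0,b)$.
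- There are $\lfloor m|\nu_j|b/2\rfloor$ extra coordinates of type $(s_j,b)$, assigned to $\mu_0$ or $\mu_1$ by the sign of $\nu_j$.
- The law $\mu_0$ has $m$ zero coordinates.
- The fillers have length at least $\max(b,D)$, and one length is adjusted so that the additive constants agree.

Apart from this shared constant, the observed vector is $F+T_\iota$. Here $F$ comes from the common coordinates, and we take $F,T_0,T_1$ independent. The fillers contribute $O(1)$ to $\mathbb E|T_0-T_1|$. The rest of $T_0-T_1$ has mean $O(1)$, due to rounding, and variance $O(m)$. Hence $\mathbb E|T_0-T_1|\le C_r\sqrt m$.

Except with probability $C_r/\lambda$, at least $c\lambda$ common coordinates have $Y\le1$. Conditionally, these values of $Y$ are independent and uniform on $[0,1]$, and each contributes
$$\mathbf q_b(Y)=\big(\log[\Phi(Y/r_i)-\Phi((Y-b)/r_i)]\big)_i .$$
As $b\to\infty$, the curve $\mathbf q_b$ converges in $C^2[0,1]$ to $(\log\Phi(y/r_i))_i$. The derivatives of these limiting components are analytic and decay at different rates as $y\to\infty$. They are therefore linearly independent on $[0,1]$.

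Lemma 2.5 thus applies with $B=C_r$, and gives
$$d_{TV}(F+T_0,F+T_1)\le C_r\sqrt{m/\lambda}\le\tfrac12$$
for $\eta$ small. The mean errors of any $\Psi$ under $\mu_0$ and $\mu_1$ then add up to at least $m/2$. $\square$

## 3. Behavior on Explicit Examples

On the standard benchmarks, extrapolation does improve LIDL. The lower bounds therefore cannot be obtained from those examples.

### 3.1 Normal distributions

Choose weights in (1) with $\sum_ia_ir_i^{2j}=0$ for $0\le j\le n-2$. They exist because the divided differences of the logarithm do not vanish. A coordinate $\varsigma Z$ with $\varsigma\ge\sigma$ contributes
$$-\tfrac12\log(2\pi\varsigma^2)-\tfrac12\log(1+z)-\frac{Z^2}{2(1+z)},\qquad z=t^2/\varsigma^2 .$$
The weights annihilate its Taylor polynomial of degree $n-2$ in $z$. So on Gaussian data,
$$\mathbb E|\hat d-d|\le C_r\,d\,(\delta/\sigma)^{2n-2}.$$
Each additional density model gains two powers of $\delta/\sigma$. Theorem 2.8 shows that in the worst case it gains none.

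### 3.2 Uniform density on a hypercube

For a coordinate uniform on $[0,1]$, put $u=x/t$ and $v=(1-x)/t$. Then, as computed by Tempczyk et al. (2025),
$$-t\partial_t\log\rho_t(x)=\frac{u\phi(u)+v\phi(v)}{\Phi(u)-\Phi(-v)} .$$
The denominator is at most one, so the mean of this quantity is at least $\sqrt{2/\pi}\,t\,(1-e^{-1/2t^2})$. A least-squares slope is a weighted average of local slopes.

With exact densities and the noise range $[0.025,0.1]$ of the original benchmark, LIDL therefore underestimates the dimension of the unit cube by at least $1.9\%$ on average, for every $D$. Table 1 of Tempczyk et al. (2022) reports a relative bias of $0.00$ with the MAF density model at $D=100$, $1000$ and $4000$. If the experiment is as described there, exact likelihoods would perform worse than the learned ones.

This particular bias can be removed. For $t\le1$, the contribution of one coordinate has mean $2g(0)t+O(e^{-1/8t^2})$ and variance $O(t)$. Take three levels, with weights in (1) that also satisfy $\sum_ia_ir_i=0$. For $r_3\delta\le1$, they give
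$$\mathbb E|\hat d-d|\le C_r\big(\sqrt{d\delta}+de^{-c_r/\delta^2}\big).$$
The correction relies on every edge being sharp. It is edges of unknown softness that defeat all corrections.

## 4. Related Work

The estimator and its asymptotic justification are due to Tempczyk et al. (2022). Leung et al. (2025) proved that the derivative used by FLIPD converges on general submanifolds. Tempczyk et al. (2025) computed the finite-noise bias for Gaussians, boxes and parallel planes. More elaborate rules for aggregating likelihood slopes have recently been found by automated search (arXiv:2612.10677). Our lower bounds apply to any such rule whose input is the query point's likelihoods in the stated range.

The closest lower bound that we know is that of Seo et al. (2026). They bound the bias of FLIPD by $O(\delta^2)$ on smooth boundaryless manifolds, with dimension-dependent constants, and find the minimax rate for estimating the FLIPD field from samples. Kim et al. (2019) give minimax bounds for estimating the dimension of a manifold from samples. Those lower bounds come from limited data. Ours hold with unlimited data, concern $d$ itself, and track the ambient dimension. Estimators that use the score at several points (Stanczuk et al., 2024) or the spectrum of the Hessian (Osada, 2026) receive more information and are outside our model.

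Two ingredients are borrowed. Building indistinguishable instances by duality with polynomial approximation follows Lepski et al. (1999) and Wu and Yang (2019). The splitting into labelled points and the integration by parts in Lemma 2.5 are standard Malliavin-type arguments, as in Bally and Caramellino (2016). The new ingredients are identity (4) and the construction that uses it to couple whole likelihood curves.

## 5. Conclusions

For independent log-concave coordinates, in the ranges stated above, the simple regression in LIDL is essentially the best possible use of a point's likelihood curve. It is optimal up to a constant for exact likelihoods at fixed ratios. It is optimal up to logarithmic factors for the whole curve on $[\delta,\sigma]$ at polynomial precision. The lower bounds also hold for every larger class of distributions.

The exponent $C$ given by our proof is large, so Theorem 2.6 is an asymptotic statement. We have not determined the best exponent, nor whether noise levels above $\sigma$ can help.
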